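\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\sdim}{\mathsf{SLdim}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\mistake}{\mathsf{Mistake}}
\newcommand{\SSOA}{\mathsf{SSOA}}

\title{Strategic Littlestone Dimension:\\ A Short Proof by Exchanging Quantifiers}
\author{Claude}
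\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online classification of agents who can misreport their features along the edges of a directed graph. Ahmadi, Yang and Zhang proved that the optimal deterministic mistake bound in the realizable setting equals the \emph{Strategic Littlestone Dimension}. Their proof constructs an adversary for one inequality and analyzes a version-space algorithm for the other. We obtain both inequalities from a single chain of equivalences. Its one lemma, proved in four sentences, is an identity between quantifiers that mentions neither the hypothesis class nor the dimension. The proof covers all graphs and classes, finite or infinite, and uses no version space or potential function. Without any change, it also gives the exact deterministic mistake bound in the agnostic setting when a bound on the best hypothesis's mistakes is known.
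\end{abstract}

\section{Introduction}

People who are evaluated by a classifier have a reason to adapt to it. A job applicant, for example, may rewrite a r\'esum\'e around the keywords that a screening tool rewards. \emph{Strategic classification} \citep{bruckner2011,hardt2016} asks how to learn accurately in spite of such behavior. In the online version of the problem, the learner publishes a classifier before each agent arrives, and afterwards sees only the agent's label and the features the agent chose to report.

\citet{ahmadi2024} determined exactly how many mistakes this costs. For a hypothesis class $\cH$ and a graph $G$ of feasible manipulations, they defined the strategic Littlestone dimension $\sdim(\cH,G)$, and showed that it equals the optimal mistake bound $\cM(\cH,G)$ of deterministic learners in the realizable setting.

Their proof follows the two-part plan of \citet{littlestone1988}. For the lower bound, an adversary walks down a shattered tree and then reconstructs the agents' original features. For the upper bound, an algorithm called $\SSOA$ maintains a version space and compares the dimensions of its subclasses. The dimension is shown to drop at every mistake, with one argument for false positives and another, which assembles a deeper tree to reach a contradiction, for false negatives. In this paper we show that the equality can be proved without designing either player.

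\subsection{Our Results and Techniques}

\paragraph{Both bounds from one identity.}
The existence of a shattered tree of depth $d$ is a statement with $d$ blocks of the form \emph{``there is a node such that, for each of its edges, \dots''}. The inequality $\cM(\cH,G)\ge d$ is a statement with $d$ blocks of the form \emph{``for each classifier, there is a mistake such that \dots''}. The two statements end in the same condition. We show that the two blocks are interchangeable \emph{whatever property of the edge or mistake follows them} (Lemma~\ref{lem:exchange}). Exchanging them $d$ times proves the characterization (Theorem~\ref{thm:main}).

\paragraph{An exact bound for the agnostic case.}
The only property of realizability that we use is that it passes to subsequences. The same proof therefore characterizes the optimal mistake bound when the best hypothesis is promised to err at most $k$ times (Corollary~\ref{cor:agnostic}).

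\subsection{Further Related Work}

Manipulation graphs were introduced by \citet{zhang2021} and \citet{lechner2022}. Online mistake bounds in terms of the maximum degree were given by \citet{ahmadi2023} and \citet{cohen2024}, and \citet{hutton2026} study randomized learners. Related dimensions have been found for improving agents \citep{ashkezaribd2026} and for robust online learning \citep{ashkezari2026}. The latter work passes through an auxiliary game played on the nodes of a tree, which it solves by a version-space algorithm. We know of no earlier proof of Theorem~\ref{thm:main} other than that of \citet{ahmadi2024}.

Several ideas below are borrowed. The two halves of Lemma~\ref{lem:exchange} abstract one-round steps of \citet{ahmadi2024}: their adversary uses the fact that every classifier errs along some edge of every node, and our classifier $h_W$ is the labeling rule of $\SSOA$ with an arbitrary set in place of its dimension test. The form of the lemma is that of the duality between a set family and its blocker \citep{edmonds1970}. Reading a mistake tree as a strategy in a game is standard (see, e.g., \citealp{bousquet2021}), and so is making a learner ignore its correct rounds \citep{littlestone1988}. Our contribution is to separate the one-round identity from the dimension and to observe that it can replace both multi-round arguments. The proof invokes no outside result.

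\section{Model and Preliminaries}
\label{sec:prelim}

We use the model of \citet{ahmadi2024}. Let $\cX$ be a nonempty feature space, $\cH\subseteq\{\pm1\}^{\cX}$ a nonempty hypothesis class, and $G$ a directed graph on $\cX$. We write $N_G^+[x]$ and $N_G^-[x]$ for the out- and in-neighborhoods of $x$, both including $x$. None of these sets needs to be finite.

\paragraph{Manipulation rule.}
An agent is a pair $(x,y)$ of original features and a true label. Facing a classifier $h\in\{\pm1\}^{\cX}$, the agent reports any $v\in N_G^+[x]$ with $h(v)=+1$, the choice being adversarial. If there is no such node, the agent reports $v=x$. The label $h(v)$ does not depend on the choice and is denoted by $\widetilde h_G(x)$. The learner receives the \emph{observation} $e=(v,y)\in\Omega\triangleq\cX\times\{\pm1\}$, and makes a mistake if $h(v)\ne y$.

\paragraph{Online learning.}
A (deterministic) \emph{learner} $\Alg$ is a rule that chooses a classifier $h_t=\Alg(e_1,\dots,e_{t-1})$, not necessarily in $\cH$, from the past observations. A \emph{run} of $\Alg$ is a finite sequence of agents $(x_t,y_t)$ together with their reports $v_t$ in response to $h_t$. A sequence of agents, or a run, is \emph{realizable} if some $f\in\cH$ satisfies $\widetilde f_G(x_t)=y_t$ for all $t$. Let $\mistake_{\Alg}(\cH,G)$ be the supremum of the number of mistakes over the realizable runs of $\Alg$, and let
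\[
\cM(\cH,G)\triangleq\inf_{\Alg}\mistake_{\Alg}(\cH,G)\in\{0,1,2,\dots,\infty\}.
\]

\section{The Strategic Littlestone Dimension}
\label{sec:main}

In this section, we recall the dimension and prove that it equals $\cM(\cH,G)$. For $x\in\cX$, let
\[
E(x)\triangleq\{(x,+1)\}\cup\{(v,-1)\mid v\in N_G^+[x]\}.
\]

\begin{definition}[Strategic Littlestone Dimension \citep{ahmadi2024}]
\label{def:dim}
A \emph{shattered tree} of depth $d$ is a rooted tree with all leaves at depth $d$ that satisfies the following.
\begin{itemize}
\item (Structure) Each node carries a label in $\cX$. An internal node labeled $u$ has one outgoing edge for each element of $E(u)$.
\item (Consistency) The edges $e_t=(v_t,y_t)$, $t\le d$, of each root-to-leaf path form a \emph{consistent} sequence. This means that there is a realizable sequence of agents $(x_t,y_t)_{t\le d}$ with $e_t\in E(x_t)$ for all $t$.
\end{itemize}
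The dimension $\sdim(\cH,G)$ is the supremum of the depths of shattered trees.
\end{definition}

The condition $e_t\in E(x_t)$ says that $x_t=v_t$ when $y_t=+1$, and that $x_t\in N_G^-[v_t]$ when $y_t=-1$, which is how \citet[Definition~3.1]{ahmadi2024} state it. The $x_t$ need not be the labels of the nodes on the path. Consistency is a property of the edges alone.

\begin{theorem}[Optimal mistake bound; {\citealp[Theorem~3.3]{ahmadi2024}}]
\label{thm:main}
Every class $\cH$ and graph $G$ satisfy $\cM(\cH,G)=\sdim(\cH,G)$.
\end{theorem}

To prove this, we collect the possible false positives and false negatives of a classifier $h$ in the set
\[
\Err(h)\triangleq\{(v,-1)\mid h(v)=+1\}\cup\{(v,+1)\mid h\equiv-1\text{ on }N_G^+[v]\}.
\]
For every $x$ and $h$, the manipulation rule gives
\begin{equation}
\label{eq:round}
\{\text{possible observations when $h$ errs on an agent starting at $x$}\}=E(x)\cap\Err(h)\neq\emptyset.
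\end{equation}
Indeed, both sets are $\{(x,+1)\}$ if $h\equiv-1$ on $N_G^+[x]$, and both are $\{(v,-1)\mid v\in N_G^+[x],\ h(v)=+1\}$ otherwise. In what follows, $u$ ranges over $\cX$ and $h$ over all classifiers.

\begin{lemma}[Exchange of quantifiers]
\label{lem:exchange}
For every set $W\subseteq\Omega$,
\[
\exists u\ \,\forall e\in E(u):\ e\in W
\qquad\Longleftrightarrow\qquad
\forall h\ \,\exists e\in\Err(h):\ e\in W.
\]
\end{lemma}

\begin{proof}
If $W$ contains $E(u)$, then it meets every $\Err(h)$ by \eqref{eq:round}. For the converse, let $h_W$ label $v$ negative exactly when $(v,-1)\in W$. No false positive of $h_W$ lies in $W$, so an element of $W\cap\Err(h_W)$ is a false negative $(u,+1)$. Then $h_W\equiv-1$ on $N_G^+[u]$, and hence $E(u)\subseteq W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that the following are equivalent for each integer $d\ge1$.
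\begin{enumerate}[(a)]
\item There is a shattered tree of depth $d$.
\item $\exists u_1\ \forall e_1\in E(u_1)\ \cdots\ \exists u_d\ \forall e_d\in E(u_d)$: the sequence $(e_1,\dots,e_d)$ is consistent.
\item $\forall h_1\ \exists e_1\in\Err(h_1)\ \cdots\ \forall h_d\ \exists e_d\in\Err(h_d)$: the sequence $(e_1,\dots,e_d)$ is consistent.
\item Every learner has a realizable run of $d$ rounds, all of which are mistakes.
\item $\cM(\cH,G)\ge d$.
\end{enumerate}

\textbf{(a)$\Leftrightarrow$(b).} A tree is a rule that chooses the node $u_t$ from the earlier edges $e_1,\dots,e_{t-1}$, so (b) restates Definition~\ref{def:dim}.

\textbf{(b)$\Leftrightarrow$(c).} Exchange the $d$ blocks one at a time. For the $t$-th block, fix $e_1,\dots,e_{t-1}$ and let $W$ be the set of $e_t\in\Omega$ that satisfy the formula to the right of the block. That formula mentions neither $u_t$ nor $h_t$, so Lemma~\ref{lem:exchange} applies.

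\textbf{(c)$\Leftrightarrow$(d).} The negation of (c) has blocks $\exists h_t\ \forall e_t\in\Err(h_t)$, and a rule that chooses $h_t$ from $e_1,\dots,e_{t-1}$ is a learner. So (c) fails exactly when some learner admits no consistent sequence with $e_t\in\Err(h_t)$ for all $t\le d$. By definition, such a sequence is one with $e_t\in E(x_t)\cap\Err(h_t)$ for some realizable $(x_t,y_t)_{t\le d}$. By \eqref{eq:round}, these are exactly the observation sequences of the runs in (d).

\textbf{(d)$\Leftrightarrow$(e).} Clearly (d) implies (e). Conversely, given $\Alg$, let $\Alg'$ apply $\Alg$ to the history with the correct rounds deleted. By (e), $\Alg'$ errs at least $d$ times in some realizable run. Its first $d$ mistaken rounds form a realizable run of $\Alg$ in which every round is a mistake.
\end{proof}

\begin{remark}[Comparison with the previous proof]
Step (b)$\Leftrightarrow$(c) replaces both the adversary's walk and the progress-on-mistakes analysis of \citet[Appendices~B.1 and~B.2]{ahmadi2024}. The class $\cH$ stays fixed throughout, and the dimension of a subclass never appears. Infinite dimension needs no separate treatment. The optimality of $\SSOA$ is no longer an ingredient, but it also follows from the lemma, as we record in Appendix~\ref{app:ssoa}.
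\end{remark}

\section{Agnostic Setting}
\label{sec:agnostic}

In this section, we allow the best hypothesis to make mistakes. Call a sequence of agents \emph{$k$-realizable} if some $f\in\cH$ has $\widetilde f_G(x_t)\ne y_t$ for at most $k$ values of $t$. Define $\cM_k(\cH,G)$ and $\sdim_k(\cH,G)$ by writing ``$k$-realizable'' for ``realizable'' in Section~\ref{sec:prelim} and Definition~\ref{def:dim}. In particular, the learner may depend on $k$.

\begin{corollary}[Optimal agnostic mistake bound]
\label{cor:agnostic}
For all $\cH$, $G$ and $k\ge0$, we have $\cM_k(\cH,G)=\sdim_k(\cH,G)$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the meaning of ``realizable'' only in its last sentence, where a subsequence of a realizable sequence must be realizable. This holds for $k$-realizable sequences too.
\end{proof}

When $G$ has no edges, this is the characterization by the $k$-Littlestone dimension due to \citet{filmus2023}.

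\section{Discussion and Future Research}

\paragraph{Other tie-breaking rules.}
Theorem~\ref{thm:main}, here as in \citet{ahmadi2024}, concerns agents who break ties adversarially. If an agent who is already labeled positive must stay in place, as in \citet{hutton2026}, then there are fewer runs and $\sdim(\cH,G)$ remains an upper bound. However, the possible origins of a false positive then depend on $h_t$, so our argument does not give equality.

\paragraph{Randomized learners.}
Step (c)$\Leftrightarrow$(d) uses the fact that a learner is a function of its observations, and randomization can indeed beat $\sdim(\cH,G)$ by more than a constant factor \citep{ahmadi2024}. It would be interesting to find a version of Lemma~\ref{lem:exchange} for distributions over classifiers.

\appendix

\section{Supplementary Materials for Section~\ref{sec:main}}
\label{app:ssoa}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It restates the analysis of $\SSOA$ by \citet{ahmadi2024} as a special case of Lemma~\ref{lem:exchange}.

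For $\cF\subseteq\cH$ and $e=(v,y)$, let $\cF^e$ consist of those $f\in\cF$ with $\widetilde f_G(x)=y$ for some $x$ such that $e\in E(x)$. Give the empty class dimension $-1$. The algorithm $\SSOA$ starts from $\cF=\cH$, labels $v$ positive exactly when $\sdim(\cF^{(v,-1)},G)<\sdim(\cF,G)$, and replaces $\cF$ by $\cF^e$ after a mistake with observation $e$.

\begin{proposition}[{\citealp[Theorem~3.5]{ahmadi2024}}]
$\mistake_{\SSOA}(\cH,G)\le\sdim(\cH,G)$.
\end{proposition}

\begin{proof}
Assume that the right side is finite, and fix a realizable run. A hypothesis realizing the run never leaves $\cF$, so $d=\sdim(\cF,G)$ is always nonnegative. In each round $\SSOA$ plays $h_W$ for $W=\{e\mid\sdim(\cF^e,G)=d\}$. This set contains no $E(u)$, since otherwise statement (b) would hold for $\cF$ with $d+1$ blocks. By the proof of Lemma~\ref{lem:exchange}, $W\cap\Err(h_W)=\emptyset$. Hence every mistake lowers $d$.
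\end{proof}

\end{document}
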